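# HOW SOON CAN AN EXACT GAUSSIAN SAMPLER TERMINATE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the conjugate gradient (CG) sampler returns an exact sample from $N(0,A^{-1})$ after $n$ products with an $n\times n$ precision matrix $A$ with distinct eigenvalues. This paper asks whether any method can be guaranteed to finish sooner. We allow all adaptive randomized algorithms in exact arithmetic, assume that the spectrum of $A$ lies in a known interval $[1,\kappa]$, and count only the worst-case number of products with $A$. For $\kappa\ge40$, at least $n-3.2n/\sqrt\kappa-O(\log n)$ products are necessary, even if only the mean and the trace of the covariance must be correct. For every $\kappa>1$ we construct an exact sampler that uses at most $n-n/(20\sqrt\kappa\log4\kappa)+O(\log n)$ products. For fixed $\kappa\ge 40$ and large $n$, the fraction of the products that can be saved is therefore of order $1/\sqrt\kappa$, up to a factor $\log\kappa$. For $1<\kappa\le1+10^{-6}$ the optimal number is $n/2+O(1)$. The lower bound comes from continuing a matrix beta distribution to parameters at which it is no longer positive.

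**Key words.** conjugate gradient, exact sampling, Gaussian, precision matrix, finite termination, matrix-vector complexity, nonnegative unbiased estimator

**AMS subject classifications.** 65F10, 65C05, 68Q17, 60B20

## 1. Introduction.

Large Gaussian models in spatial statistics and inverse problems are often specified by a precision matrix $A$ that can be applied to a vector but is too expensive to factor. The cost of drawing a sample from $N(0,A^{-1})$ is then measured in products with $A$. Polynomial and Krylov methods [6, 10] produce good approximate samples cheaply. If $A$ is $n\times n$ with condition number $\kappa$, then $O(\sqrt\kappa\log(n/\epsilon))$ products give total variation error $\epsilon$ [5].

The CG sampler of Parker and Fox [14], which builds on work of Schneider and Willsky [16], has a different kind of guarantee. It samples one conjugate direction per product. In exact arithmetic, when $A$ has distinct eigenvalues, its output after $n$ steps has exactly the desired distribution. After $k<n$ steps the realized covariance has rank $k$. However, as noted in [14, eq. (2.2)], a random starting vector replaces this covariance by its average, which can have full rank. It is therefore natural to ask whether a better use of randomness could give an exact sample, or at least an exact covariance, in far fewer than $n$ steps.

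Randomly truncated iterations can remove bias at a small expected cost [12, 13, 15], but they occasionally run for a long time. We are interested in the analogue of finite termination, that is, a bound on the number of products that holds in every run. Let $k^*(n,\kappa)$ be the smallest such bound for exact sampling when the spectrum of $A$ is known to lie in $[1,\kappa]$.

Lower bounds for adaptive algorithms are usually proved by hiding part of a random matrix from the algorithm [2, 5, 7]. Wishart matrices give bounds proportional to $n$, but their condition number grows like $n^2$. For fixed $\kappa$, the strongest result we know is due to Zhou and Suzuki [19]. They construct two distributions of precision matrices that cannot be told apart with fewer than $n/2$ products, which gives $k^*\ge n/2$. We know of no larger lower bound for fixed $\kappa$, and of no exact sampler for this class of matrices that always uses fewer than $n$ products.

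In this paper we show that, for $n\ge2$ and $\kappa\ge40$,

$$
\frac{n}{20\sqrt\kappa\,\log4\kappa}-\log n-5\;\le\; n-k^*(n,\kappa)\;\le\;\frac{3.2\,n}{\sqrt\kappa}+4\log n+11 .
\tag{1.1}
$$

The left inequality holds for every $\kappa>1$. Thus the termination time of the CG sampler can always be improved by a fixed fraction in high dimension, but that fraction tends to zero as $\kappa$ grows. The quantity $\sqrt\kappa$, which multiplies the cost of approximate sampling, divides the saving available in exact sampling. We also show that the bound $n/2$ is sharp to within an additive constant when $1<\kappa\le1+10^{-6}$.

The right inequality in (1.1) applies to every nonnegative unbiased estimator of $\operatorname{trace}(A^{-1})$, and nonnegativity is essential. Obstructions to nonnegative unbiased estimation are known when the input is a stream of independent estimates [11], and the resulting sign problem is familiar in Bayesian computation [13]. Our obstruction is of a different kind, and was suggested by Gindikin's theorem [9, Chap. VII]: a Wishart distribution, continued analytically to a noninteger number of degrees of freedom below $n-1$, is not a positive measure. We show that an algorithm making $k$ products cannot detect the corresponding loss of positivity for a matrix beta distribution until the degrees of freedom fall to about $k$. The function $\operatorname{trace}(A^{-1})$ detects it much earlier.

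Section 2 describes the model and collects the tools that we need. The lower bound and the two samplers are in section 3. Section 4 illustrates the results, and section 5 states what remains open. The longer proofs are in the appendix.

## 2. Mathematical preliminaries.

### 2.1. Sampling with a fixed budget.

Let $n\ge2$, and let $\mathcal A_\kappa$ be the set of real symmetric $n\times n$ matrices with $I\preceq A\preceq\kappa I$. An algorithm knows $n$ and $\kappa$ and has a random seed independent of $A$. It chooses real vectors $v$ one at a time and observes $Av$. Each choice, and the output, is a measurable function of the seed and the earlier observations. Arithmetic is exact and all other computation is free.

The algorithm has *budget* $k$ if it never makes more than $k$ products. Then $k^*(n,\kappa)$ is the smallest budget of an algorithm whose output has distribution $N(0,A^{-1})$ for every $A\in\mathcal A_\kappa$. Clearly $k^*\le n$. Logarithms are natural, and $\|\cdot\|$ is the 2-norm.

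We use the decomposition that underlies the CG sampler [14, sect. 2.2]. Suppose that the action of $A$ is known on some subspace. Let the columns of $P$ be a conjugate basis of that subspace, so that $D=P^TAP$ is diagonal. Let the columns of $Z$ be an orthonormal basis of $\{x:P^TAx=0\}$, and put $S=Z^TAZ$. Then

$$
A^{-1}=PD^{-1}P^T+ZS^{-1}Z^T,\qquad I\preceq S\preceq\kappa I. \tag{2.1}
$$

The matrices $P$, $D$ and $Z$ are known, and a product with $S$ costs one product with $A$.

If $y\sim N(0,A^{-1})$, then the direction $y/\|y\|$ has density

$$
p_A(u)=(\det A)^{1/2}(u^TAu)^{-n/2} \tag{2.2}
$$

with respect to the uniform distribution on the sphere, and it is independent of $y^TAy\sim\chi_n^2$. It is therefore enough to produce a vector $v$ whose direction has density $p_A$, together with $Av$. The vector

$$
\chi\, v/\sqrt{v^TAv},\qquad \chi\sim\chi_n\ \text{independent of } v, \tag{2.3}
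$$

is then an exact sample.

The following bound is due to Zhou and Suzuki [19], who work with $\kappa\ge4$. We indicate why their construction applies to every $\kappa>1$.

**PROPOSITION 2.1.** *For every $\kappa>1$, $k^*(n,\kappa)\ge\lceil n/2\rceil$.*

*Proof.* The case $n=2$ is clear. For $n\ge3$, let $O$ be a Haar orthogonal matrix conditioned on $\det O=1$ or on $\det O=-1$. By [19, Lemma 3.2], an algorithm making fewer than $n/2$ products with $O+O^T$ has the same average output distribution in both cases.

Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $A=(1-\rho)^{-2}(I-\rho O)^T(I-\rho O)$. This matrix is in $\mathcal A_\kappa$ and is an affine function of $O+O^T$. The density of $N(0,A^{-1})$ at the origin is a constant multiple of $\det(I-\rho O)$, whose two conditional means are $1\pm(-\rho)^n$. So the two average target distributions differ. □

### 2.2. What $k$ products leave unknown.

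Let $\mathcal X_n$ be the set of real symmetric $n\times n$ matrices with $0\prec X\prec I$. The next lemma is a version, for bounded matrices, of the hidden block argument for Wishart matrices in [2].

**LEMMA 2.2.** *Let $X$ be uniformly distributed on $\mathcal X_n$. Let $\mathcal T$ consist of the seed and the observations of an algorithm that makes $k<n$ linearly independent products with $X$, and put $s=n-k$. Then*

$$\det X=\Delta\det Y,$$

*where $\Delta\in(0,1]$ is a function of $\mathcal T$, and $Y$ is uniform on $\mathcal X_s$ and independent of $\mathcal T$.*

*Proof.* Given the seed and the first $j$ observations, the next observation is a fixed linear function of $X$. By induction, $X$ given $\mathcal T$ is uniform on the set of matrices in $\mathcal X_n$ that agree with the observations.

Choose an orthonormal basis whose first $k$ vectors span the queries. In this basis the blocks $X_{11}$ and $X_{21}$ are known, and $X_{22}$ is uniform on the set $C_-\prec X_{22}\prec C_+$, where

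$$C_-=X_{21}X_{11}^{-1}X_{21}^T,\qquad C_+=I-X_{21}(I-X_{11})^{-1}X_{21}^T.$$

Put $C=C_+-C_-$. Then $Y=C^{-1/2}(X_{22}-C_-)C^{-1/2}$ and $\Delta=\det X_{11}\det C$ have the stated properties. □

Requiring exactly $k$ independent products is no restriction, since redundant products can be skipped and others added.

The eigenvalues of a uniform $X\in\mathcal X_n$ have density proportional to $\prod_{i<j}|x_i-x_j|$ on $(0,1)^n$. We integrate against this density with a formula of de Bruijn [3]: for $\mu_1,\dots,\mu_n>0$,

$$
J(\mu):=\int_{0<x_1<\dots<x_n<1}\det\big[x_j^{\mu_i-1}\big]\,dx=\prod_i\frac1{\mu_i}\prod_{i<j}\frac{\mu_j-\mu_i}{\mu_j+\mu_i}. \tag{2.4}
$$

Taking $\mu_i=a+i$ gives

$$
M_n(a):=E(\det X)^a=\prod_{1\le i\le j\le n}\frac{i+j}{2a+i+j},\qquad a>-1. \tag{2.5}
$$

### 2.3. Estimating a determinant with half of the products.

Both of our samplers save products by means of the following estimator.

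**LEMMA 2.3.** *Let $U=[U_1\ U_2]$ be a Haar unitary matrix of order $2s$, split into two blocks of $s$ columns. For a real or complex symmetric matrix $S$ of order $2s$, put*

$$
\hat d(S)=(-4)^s\binom{2s+1}{s}\,\overline{\det U}^{\,2}\,\det\big(U_2^T\,S\operatorname{Re}U_1\big)^2 .
$$

*Then $E\hat d(S)=\det S$ and $|\hat d(S)|\le(4\|S\|)^{2s}$. Computing $\hat d(S)$ takes $s$ products of $S$ with real vectors.*

*Proof.* See Appendix A.1. □

## 3. The number of products needed for an exact sample.

We first show that few products can be saved when $\kappa$ is large. We then give a sampler that saves almost as many as this bound permits, and finally treat $\kappa$ close to 1.

### 3.1. A lower bound from positivity.

Let $X$ be uniform on $\mathcal X_n$ and $t=\kappa-1$, so that $I+tX\in\mathcal A_\kappa$. Define

$$
R(a)=\frac{E\big[(\det X)^a\operatorname{trace}(I+tX)^{-1}\big]}{M_n(a)},\qquad a>-1. \tag{3.1}
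$$

This is the mean of $\operatorname{trace}(A^{-1})$ under a matrix beta distribution with $2a+n+1$ degrees of freedom. It is positive, but its analytic continuation need not be.

**LEMMA 3.1.** *The function $R$ extends analytically to the half-plane $2\operatorname{Re}a>-n-1$. Suppose that $40\le\kappa\le n^2$, and that $\ell\in\{\frac52,\frac92,\frac{13}2,\dots\}$ satisfies*

$$
\frac{3.2\,n}{\sqrt\kappa}+4\log n+4\le\ell\le n-1 .
$$

*Then $R(-(\ell+1)/2)<0$.*

*Proof.* See Appendix A.2. □

**THEOREM 3.2.** *Let $\kappa\ge40$. Suppose that an algorithm with budget $k$ returns a number $f\ge0$ with $Ef=\operatorname{trace}(A^{-1})$ for every $A\in\mathcal A_\kappa$. Then*

$$
k\ge n-\frac{3.2\,n}{\sqrt\kappa}-4\log n-11. \tag{3.2}
$$

*In particular, (3.2) holds for $k^*(n,\kappa)$. It also holds for every sampler whose output has mean zero and a covariance with the same trace as $A^{-1}$ for every $A\in\mathcal A_\kappa$.*

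*Proof.* Put $s=n-k$. We may assume that $n\ge7$ and $s\ge1$. Run the algorithm on $A=I+tX$; products with $A$ and with $X$ carry the same information. The output $f$ is a function of $\mathcal T$, so Lemma 2.2 gives, for $a>-1$,

$$
M_n(a)R(a)=E\big[f(\det X)^a\big]=E[f\Delta^a]\,M_s(a).
$$

By (2.5), this says that

$$
E[f\Delta^a]=R(a)\prod_{j=s+1}^n\prod_{i=1}^j\frac{i+j}{2a+i+j}. \tag{3.3}
$$

The right side is analytic for $2\operatorname{Re}a>-s-1$. The left side is the Laplace transform of a positive measure on $[0,\infty)$, because $f\ge0$ and $-\log\Delta\ge0$.

By Landau's theorem [18, Chap. II, Thm. 5b], if such a transform has a finite abscissa of convergence, then it is singular at that real point. Hence the left side of (3.3) converges, and (3.3) holds, throughout $2\operatorname{Re}a>-s-1$. The product in (3.3) is positive for real $a$ in this range. Therefore

$$
R(-(\ell+1)/2)\ge0\qquad\text{for all real }\ell<s. \tag{3.4}
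$$

Suppose first that $\kappa\le n^2$, and put $\ell_0=3.2n/\sqrt\kappa+4\log n+4$. The interval $[\ell_0,\ell_0+2)$ contains a number $\ell\in\{\frac52,\frac92,\dots\}$. If $s\ge\ell_0+3$, then $\ell<s-1\le n-1$, and Lemma 3.1 contradicts (3.4). Hence $s<\ell_0+3$, which implies (3.2).

If $\kappa>n^2$, apply this conclusion to the smaller class $\mathcal A_{n^2}$ to get $s<4\log n+10.2$. For the assertions about samplers, take $f=\|y\|^2$. □

Theorem 3.2 settles the question about the averaged covariance in [14, eq. (2.2)]. No distribution of the starting vector, no rescaling, and no restarting scheme makes that covariance equal to $A^{-1}$ throughout $\mathcal A_\kappa$ with fewer products than (3.2).

When nothing is known about the spectrum, not even one product can be saved.

**PROPOSITION 3.3.** *An algorithm that samples exactly from $N(0,A^{-1})$ for every symmetric positive definite $A$ has budget at least $n$.*

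*Proof.* Suppose that $n-1$ products suffice. Run the algorithm on $A=X$, and put $f=\exp(-\|y\|^2/2)>0$. Then

$$E[f\mid X]=(\det X)^{1/2}\det(I+X)^{-1/2},$$

so $E[f/\det X]\le M_n(-1/2)<\infty$. But Lemma 2.2 with $s=1$ gives $E[f/\det X]=E[f/\Delta]\int_0^1dx/x=\infty$. □

### 3.2. An exact sampler that stops early.

The idea is to start from a very accurate polynomial sample and to remove its remaining error by one acceptance step. The acceptance probability is estimated using (2.1) and Lemma 2.3, which leaves part of $A$ unobserved. This estimate has weights of either sign that can be exponentially large, but they multiply an error that is exponentially smaller still. A randomized correction of a polynomial sampler is also used in [8], where it reduces the error without eliminating it.

Put $\sigma^2=1/(2\kappa)$. Let $q$ be a real polynomial of degree at most $d$, and let $\delta>0$ be such that, for every $A\in\mathcal A_\kappa$,

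$$
G:=I-A\big(q(A)^2+\sigma^2I\big)\quad\text{satisfies}\quad\|G\|\le\delta. \tag{3.5}
$$

We write $CN(0,\Sigma)$ for the circular complex Gaussian with $E\psi\psi^*=\Sigma$. Given vectors $z_1,\zeta_1,\zeta_3\in\mathbb R^n$ and $\psi\in\mathbb C^n$, put $\omega=\zeta_1+i\zeta_3$ and

$$
\begin{aligned}
\Gamma&=\sqrt{\kappa\delta}\;\omega^T\psi+\sqrt{\kappa/\delta}\;(G\omega)^T\bar\psi,\\
W&=\tfrac12\|z_1\|^2+\tfrac12\|\omega\|^2+\psi^*A\psi,\\
L&=(1-\Gamma/W)^{-5n/2}.
\end{aligned} \tag{3.6}
$$

**LEMMA 3.4.** *Suppose that $\varepsilon:=5n\sqrt{2\kappa\delta}\le1$. Then $|L-1|\le\varepsilon$ whenever $W>0$. Let $z_1,\zeta_1,\zeta_3\sim N(0,I)$ and $\psi\sim CN(0,A^{-1})$ be independent, and put $y_1=q(A)z_1+\sigma\zeta_1$. If $h(y)$ is bounded, measurable, and depends only on the direction of $y$, then*

$$E[h(y_1)L]=\int h\,dN(0,A^{-1}).$$

*Proof.* See Appendix A.3. □

The weight $L$ thus corrects the polynomial sample exactly. It involves a sample $\psi$ that we cannot draw, so the algorithm substitutes a weighted one.

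**ALGORITHM 1 (early terminating sampler from $N(0,A^{-1})$).** *Given $q$, $d$ and $\delta$ as in (3.5), and an integer $s\ge1$ with $6d+4\le n-2s$, do the following. All random draws are independent.*

1. Draw $z_1,z_2,\zeta_1,\zeta_2,\zeta_3\sim N(0,I)$. Compute $y_j=q(A)z_j+\sigma\zeta_j$ and $Ay_j$ for $j=1,2$. Compute $G\zeta_1$ and $G\zeta_3$.
2. Make further products until the action of $A$ is known on a subspace of dimension $n-2s$. Form $P$, $D$ and $Z$ in (2.1).
3. Draw $\xi\sim CN(0,I_{n-2s})$, a uniform unit vector $u\in\mathbb C^{2s}$, and $\varrho>0$ with $\varrho^2\sim\mathrm{Gamma}(2s,1)$. Set
$$\psi=PD^{-1/2}\xi+\frac{\varrho}{\sqrt{u^*Su}}\,Zu .$$
4. Set $w=(u^*Su)^{-2s}\operatorname{Re}\hat d(S)$.
5. Compute $L$ from (3.6), using $\psi^*A\psi=\|\xi\|^2+\varrho^2$. Set $v=y_1$ with probability $\alpha=\frac12+w\operatorname{Re}(L-1)$, and $v=y_2$ otherwise.
6. Return the vector (2.3).

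**THEOREM 3.5.** *If $200n^2\kappa\delta(4\kappa)^{4s}\le1$, then Algorithm 1 returns an exact sample from $N(0,A^{-1})$ for every $A\in\mathcal A_\kappa$, with budget $n-s+2$. Consequently, for every $\kappa>1$,*

$$
k^*(n,\kappa)\le n-\frac{n}{20\sqrt\kappa\,\log4\kappa}+\log n+5. \tag{3.7}
$$

*Proof.* Step 1 needs at most $6d+4$ products. Skipping redundant ones, steps 1 and 2 together need $n-2s$. Step 3 needs two products and step 4 needs $s$. This gives the budget.

By Lemma 2.3 and $I\preceq S\preceq\kappa I$, we have $|w|\le(4\kappa)^{2s}$. The hypothesis says that $\varepsilon(4\kappa)^{2s}\le\frac12$. So Lemma 3.4 gives $0\le\alpha\le1$.

Condition on steps 1 and 2. Averaging $w$ over $U$ gives $\det S\,(u^*Su)^{-2s}$, which is the density of the direction of a $CN(0,S^{-1})$ vector. Under this weight, $\varrho u/\sqrt{u^*Su}$ has distribution $CN(0,S^{-1})$. Hence, by (2.1),

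$$
E\big[wF(\psi)\mid\text{steps 1 and 2}\big]=\int F\,dCN(0,A^{-1}) \tag{3.8}
$$

for every integrable $F$.

Let $h$ be real and as in Lemma 3.4. Write $h_*$ for its mean under $N(0,A^{-1})$, and put $h_0=Eh(y_1)=Eh(y_2)$. By (3.8) and Lemma 3.4,

$$E[h(y_1)\alpha]=\tfrac12h_0+(h_*-h_0).$$

Taking $h=1$ gives $E\alpha=\frac12$. By (3.8), the conditional mean of $\alpha$ given steps 1 and 2 depends only on $z_1,\zeta_1,\zeta_3$, which are independent of $y_2$. So $E[h(y_2)(1-\alpha)]=\frac12h_0$. Adding the two contributions gives $Eh(v)=h_*$. The direction of $v$ therefore has density $p_A$, and step 6 returns an exact sample.

The parameters that give (3.7) are chosen in Appendix A.4. □

**REMARK 2.** *Theorem 3.2 is false without the condition $f\ge0$. Run steps 2 to 4 of Algorithm 1 alone, with $s=\lfloor n/2\rfloor$. By (3.8), $w\|\psi\|^2$ is an unbiased estimator of $\operatorname{trace}(A^{-1})$, and it uses $\lceil n/2\rceil+2$ products for every $\kappa$. So an argument that exhibits two perfectly indistinguishable distributions of $A$, with different mean values of this trace, cannot prove a bound above $\lceil n/2\rceil+2$.*

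### 3.3. Condition numbers close to one.

When $\kappa$ is close to 1, the density $p_A$ has a rapidly convergent Taylor series about $A=I$. Its leading terms can be sampled with a Krylov space of degree $\lceil n/2\rceil$, and the remaining terms can be estimated with Lemma 2.3. The remainder is so small that a single run needs to attend to only one of the two parts.

**THEOREM 3.6.** *If $1<\kappa\le1+10^{-6}$, then for every $n\ge2$,*

$$\lceil n/2\rceil\le k^*(n,\kappa)\le\lceil n/2\rceil+3 .$$

*Proof.* The lower bound is Proposition 2.1. The sampler is constructed in Appendix A.5. □

Theorems 3.2 and 3.6 show that there are two regimes. The ratio $k^*(n,\kappa)/n$ tends to $1/2$ for all $\kappa$ in an interval to the right of 1. Its lower limit exceeds $1/2$ for $\kappa\ge41$, and tends to 1 as $\kappa\to\infty$.

## 4. Examples.

### 4.1. The size of the bounds.

The largest Markov random field in [14, sect. 4.2] has $n=10^4$ and $\kappa=1.2\times10^5$. There the CG sampler stopped after 315 steps and captured about 80% of the trace of the covariance. By Theorem 3.2, a sampler that gets this trace exactly right for every matrix with the same spectral bounds must sometimes make at least 9860 products. This is a statement about the whole class. It does not apply to an algorithm that is given the entries of one particular matrix.

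For $n=10^6$ and $\kappa=100$, Theorems 3.2 and 3.5 give

$$679{,}934\le k^*\le999{,}184,$$

whereas Proposition 2.1 gives $k^*\ge500{,}000$. We have made no attempt to optimize the constant in (3.7).

### 4.2. Two dimensions.

The smallest case shows that an exact trace can be cheaper than an exact distribution. Let $A$ be a $2\times2$ positive definite matrix with eigenvalues $\lambda_1,\lambda_2$. Draw a uniform unit vector $v$, and let $v_\perp$ be its rotation by a right angle. Put

$$
x=\frac{v_\perp^TAv}{v^TAv},\qquad f=\frac{2(1+x\arctan x)}{v^TAv}>0 .
$$

When the distribution of $v$ is weighted by $p_A(v)=\sqrt{\lambda_1\lambda_2}/(v^TAv)$, the direction of $A^{1/2}v$ is uniform. A calculation in the eigenbasis then shows that $x$ is distributed as $c\sin\theta$, with $\theta$ uniform and $c=(\lambda_2-\lambda_1)/(2\sqrt{\lambda_1\lambda_2})$. Since $x\arctan x=\int_0^1x^2(1+\eta^2x^2)^{-1}d\eta$, the weighted mean of $1+x\arctan x$ is

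$$
1+\int_0^1\frac{1-(1+\eta^2c^2)^{-1/2}}{\eta^2}\,d\eta=\sqrt{1+c^2}.
$$

Hence

$$Ef=\frac{2\sqrt{1+c^2}}{\sqrt{\lambda_1\lambda_2}}=\frac1{\lambda_1}+\frac1{\lambda_2}.$$

One product therefore gives a positive unbiased estimate of $\operatorname{trace}(A^{-1})$ for every $A$. By Proposition 3.3, an exact Gaussian sample for every $A$ needs two.

## 5. Conclusions.

Without spectral information, the $n$ products used by the CG sampler are optimal for exact sampling with a fixed budget. With the spectrum confined to $[1,\kappa]$, for fixed $\kappa\ge40$ and large $n$, the fraction of the products that can be saved lies between constant multiples of $1/(\sqrt\kappa\log\kappa)$ and $1/\sqrt\kappa$. For such $\kappa$, a method that always stops much earlier cannot have even the correct total variance on the whole class.

We have not closed the gap of order $\log\kappa$ in (1.1). On the side of the algorithm, it comes from the worst-case bound $(4\kappa)^{2s}$ on the weight $w$. We also do not know the value of $\kappa$ at which $k^*/n$ leaves $1/2$. Finally, our samplers are meant to establish what is possible in exact arithmetic, and we make no claim about their behavior in finite precision.

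## Appendix.

### A.1. Proof of Lemma 2.3.

The bound follows from $\binom{2s+1}{s}\le4^s$ and $\|\operatorname{Re}U_1\|\le1$.

Replacing $U_1$ by $e^{i\theta}U_1$ preserves Haar measure and multiplies $\overline{\det U}^{\,2}$ by $e^{-2is\theta}$. Also $\operatorname{Re}(e^{i\theta}U_1)=\frac12(e^{i\theta}U_1+e^{-i\theta}\bar U_1)$. Averaging over $\theta$ therefore retains only the term of top degree in $e^{i\theta}$, and gives

$$
E\hat d(S)=(-1)^s\binom{2s+1}{s}\varphi(S),\qquad
\varphi(S):=E\Big[\overline{\det U}^{\,2}\det(U_2^TSU_1)^2\Big].
$$

By invariance of Haar measure, $\varphi(V^TSV)=(\det V)^2\varphi(S)$ for unitary $V$. Both sides are polynomials in the entries of $V$, so this holds for all complex $V$. Every complex symmetric matrix has the form $V^TV$. Hence $\varphi(S)=c\det S$ for a constant $c$.

To find $c$, we use Cayley's identities [4]. For a general $s\times s$ matrix $T$, with $\nabla=(\partial/\partial t_{ij})$,

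$$\det(\nabla)(\det T)^\nu=\nu(\nu+1)\cdots(\nu+s-1)(\det T)^{\nu-1}.$$

For a symmetric $S$ of order $2s$, with $\partial=\big(\tfrac12(1+\delta_{ij})\,\partial/\partial s_{ij}\big)$,

$$\det(\partial)\det S=\prod_{j=0}^{2s-1}(1+j/2)=4^{-s}(2s+1)!.$$

The substitution $S\mapsto U^TSU$ multiplies $\det(\partial)$ by $(\det U)^2$, which cancels $\overline{\det U}^{\,2}$. On functions of the off-diagonal block $T=S_{21}$ alone, $\det(\partial)$ acts as $(-4)^{-s}\det(\nabla)^2$. Thus

$$\det(\partial)\varphi=(-4)^{-s}\det(\nabla)^2(\det T)^2=(-4)^{-s}s!\,(s+1)!.$$

It follows that $c=(-1)^s\binom{2s+1}{s}^{-1}$. □

### A.2. Proof of Lemma 3.1.

We let $t$ vary over $(0,\infty)$, and a dot denotes the derivative $t\,d/dt$. Put $r=2a+n+1$ and $\mu_i=a+i$. Define

$$
Q(t)=n\,t^{a+n+1}\int_0^1\frac{x^r(1-x)^{n-1}}{(1+tx)^{n+1}}\,dx,\qquad B(t)=\int_0^tQ(\tau)\frac{d\tau}\tau,
$$

$$
H(t)=\sum_{i=1}^nc_it^{-\mu_i},\qquad c_i=\frac{\prod_{j=1}^n(2a+i+j)}{(i-1)!\,(n-i)!}.
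$$

Up to elementary factors, $H$ is a Jacobi polynomial and $Q$ is a Jacobi function of the second kind. The appearance of such functions in real symmetric ensembles is classical [1]. We derive the formula that we need directly.

*Step 1: a closed form.* We claim that

$$
R=n-\int_0^tHQ\,\frac{d\tau}\tau+\frac12HB. \tag{A.1}
$$

Let $a>-1$, and let $E_a$ be the expectation with weight $(\det X)^a/M_n(a)$. Multiplying the determinant in (2.4) by $\sum_jx_j^m$ gives the sum of the determinants in which one $\mu_i$ is increased by $m$. Put $\Lambda(\nu)=\prod_j(\nu-\mu_j)/(\nu+\mu_j)$. Then (2.4) gives, for $m\ge1$,

$$
E_a\operatorname{trace}X^m=\sum_{i=1}^n\frac{J(\mu+me_i)}{J(\mu)}
=\sum_{i=1}^n(-1)^{n-i}c_i\,\frac{\nu+\mu_i}{2m\nu}\,\Lambda(\nu)\bigg|_{\nu=\mu_i+m}. \tag{A.2}
$$

Since $\Lambda$ vanishes at $\mu_1,\dots,\mu_n$, only the values $\nu_j=a+n+1+j$ with $j\ge0$ contribute. At these values,

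$$
\Lambda(\nu_j)=\frac{(n+j)!}{j!}\,\frac{\Gamma(r+j+1)}{\Gamma(r+j+n+1)} .
$$

Expanding the integral that defines $Q$ shows that, for $t<1$,

$$Q=\sum_{j\ge0}(-1)^j\Lambda(\nu_j)t^{\nu_j}.$$

Now substitute (A.2) in $\dot R=\sum_{m\ge1}m(-t)^mE_a\operatorname{trace}X^m$. The result is

$$
\dot R=-\frac12\sum_{i,j}(-1)^j\Lambda(\nu_j)\,c_i\Big(1+\frac{\mu_i}{\nu_j}\Big)t^{\nu_j-\mu_i}
=-\frac12\big(HQ-\dot HB\big).
$$

We have $\dot B=Q$, and $HB\to0$ and $R\to n$ as $t\to0$. Integration gives (A.1) for $t<1$, and hence for all $t>0$ by analyticity in $t$.

The function $t^{a+n}H$ is a polynomial in $a$ and $t$. The functions $t^{-a-n-1}Q$ and $t^{-a-n-1}B$ are analytic in $a$ for $\operatorname{Re}r>0$, locally uniformly in $t\ge0$. So (A.1) continues $R$ to this half-plane, which proves the first assertion.

*Step 2: a differential equation.* Put $\beta=(1+t)^2/t$ and $V=a(a+1)+nr/(1+t)$. Consider the equation

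$$
(\beta\dot u)^{\displaystyle\cdot}=\beta Vu. \tag{A.3}
$$

A series $\sum b_\nu t^\nu$ solves (A.3) if

$$(\nu-a-n)(\nu+a+n+1)\,b_{\nu+1}+(\nu-a)(\nu+a+1)\,b_\nu=0$$

for all $\nu$. The coefficients of both $H$ and $Q$ satisfy this recurrence. So both functions solve (A.3), and $\beta(H\dot Q-\dot HQ)$ is constant. Its limit as $t\to0$ is $(r+n)c_n\Lambda(\nu_0)$, which gives

$$
\beta(H\dot Q-\dot HQ)=nr. \tag{A.4}
$$

*Step 3: isolating a negative term.* From now on $a=-(\ell+1)/2$, with $\ell$ as in the lemma. Then $r=n-\ell\ge1$ and $\gamma:=-a-1=(\ell-1)/2\ge3/4$. The substitution $w=tx$ gives

$$
Q=n\,t^\gamma\int_0^tw^{-\ell-1}(1+1/w)^{-n-1}(1-w/t)^{n-1}\,dw. \tag{A.5}
$$

Thus $Q/t^\gamma$ is positive and increasing, with limit $\Gamma(r+1)\Gamma(\ell)/(n-1)!$ as $t\to\infty$. In particular, $Q$ is increasing and $B\le Q/\gamma$. Also,

$$H/t^\gamma\to c_1=\frac{\Gamma(r+1)}{\Gamma(1-\ell)\,(n-1)!}.$$

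By the reflection formula, $H/Q\to\sin(\pi\ell)/\pi=1/\pi$. Integrating (A.4) from $t$ to $\infty$ now gives

$$
H=\frac Q\pi+\tilde H,\qquad\tilde H(t)=Q(t)\int_t^\infty\frac{nr\,d\tau}{(1+\tau)^2Q(\tau)^2}.
$$

Since $Q$ is increasing, $0\le\tilde HQ\le nr/(1+t)$. Substituting in (A.1), and discarding the nonpositive term $-\int_0^t\tilde HQ\,d\tau/\tau$, we obtain

$$
R\le n+\frac{2n^2}{3(1+t)}-\frac K{2\pi},\qquad K:=2\int_0^tQ^2\,\frac{d\tau}\tau-QB. \tag{A.6}
$$

*Step 4: a lower bound for $K$.* Let $g=\dot Q/Q$. By (A.3),

$$\dot g+g^2+\frac{t-1}{t+1}\,g=V.$$

Differentiate this equation and multiply by $\beta Q^2$ to get

$$(\beta Q^2\dot g)^{\displaystyle\cdot}=-nrQ^2-(Q^2)^{\displaystyle\cdot}.$$

Both $\beta Q^2\dot g$ and $Q^2$ vanish as $t\to0$. Hence $-\dot g\ge1/\beta$. In particular, $g\le g(0+)=n-\gamma\le n$.

Next,

$$
\dot K=Q\,(Q-gB),\qquad(Q-gB)^{\displaystyle\cdot}=-\dot gB\ge B/\beta,
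$$

and both $K$ and $Q-gB$ vanish as $t\to0$. If a positive function $F$ satisfies $\dot F\le MF$ with $M>0$, then $\int_0^tF\,d\tau/\tau\ge F(t)/M$. Apply this successively to $Q$, $Q/\beta$ and $Q^2/\beta$, with $M=n$, $n+1$ and $2n+1$. We obtain

$$
K\ge\frac{Q^2}{n(n+1)(2n+1)\beta}\ge\frac{t\,Q^2}{6n^3(1+t)^2}. \tag{A.7}
$$

*Step 5: the size of $Q$.* Set $t=\kappa-1\ge39$, and suppose that $R\ge0$. By (A.6), (A.7) and $\kappa\le n^2$,

$$tQ^2\le12\pi\big(n^4\kappa^2+\tfrac23n^5\kappa\big)\le20\pi n^8.$$

Hence $\sqrt t\,Q\le8n^4$.

On the other hand, restrict the integral (A.5) to $w_0\le w\le(1+1/n)w_0$, where $w_0=\sqrt t/e$. On this interval $w/t<0.118$, and

$$
w^{-\ell-1}\ge\frac{w_0^{-\ell-1}}e,\qquad
(1+1/w)^{-n-1}\ge e^{-(n+1)e/\sqrt t},\qquad
(1-w/t)^{n-1}\ge e^{-0.42\,n/\sqrt t}.
$$

The first of these bounds uses $\ell+1\le n$. We also have $t^\gamma w_0^{-\ell}=e^\ell/\sqrt t$, $\ (e+0.42)/\sqrt t\le3.2/\sqrt\kappa$, and $e/\sqrt t\le0.44$. Therefore

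$$\sqrt t\,Q\ge\exp\big(\ell-3.2\,n/\sqrt\kappa-1.44\big).$$

The two bounds on $\sqrt t\,Q$ give $\ell\le3.2n/\sqrt\kappa+4\log n+3.52$, contrary to the hypothesis on $\ell$. Hence $R<0$. □

### A.3. Proof of Lemma 3.4.

Put $\epsilon_0=\sqrt{2\kappa\delta}$. Since $A\succeq I$, we have $W\ge\sqrt2\,\|\omega\|\|\psi\|$. Also $|\Gamma|\le2\sqrt{\kappa\delta}\,\|\omega\|\|\psi\|$. Thus $|\Gamma|\le\epsilon_0W$. Comparing power series and using Bernoulli's inequality,

$$|L-1|\le(1-\epsilon_0)^{-5n/2}-1\le5n\epsilon_0=\varepsilon .$$

The bound $|\Gamma|\le\epsilon_0W$ also shows that $e^\Gamma$ is integrable.

For complex vectors $b$ and $b'$, we have $E\exp(b^T\psi+b'^T\bar\psi)=\exp(b^TA^{-1}b')$. Averaging over $\psi$ therefore turns $e^\Gamma$ into

$$\Psi(\omega)=\exp\big(\kappa\,\omega^TA^{-1}G\,\omega\big).$$

This function is entire, and $|\Psi(\omega)|\le e^{\kappa\delta\|\omega\|^2}$ with $\kappa\delta<\frac12$. For real $x$, a shift of $\zeta_1$ and the mean value property give

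$$
E\big[e^{x^T\zeta_1}\Psi(\omega)\big]=e^{x^Tx/2}\,E\Psi(x+\omega)=e^{x^Tx/2}\,\Psi(x).
$$

Both sides are entire in $x$, so we may set $x=i\sigma\eta$ with $\eta$ real. Since $\kappa\sigma^2=\frac12$, (3.5) yields

$$
E\big[e^{i\eta^Ty_1}e^\Gamma\big]=\exp\Big(-\tfrac12\eta^T\big(q(A)^2+\sigma^2I+A^{-1}G\big)\eta\Big)=\exp\Big(-\tfrac12\eta^TA^{-1}\eta\Big).
$$

By uniqueness of Fourier transforms, $E[h(y_1)e^\Gamma]=\int h\,dN(0,A^{-1})$.

Finally, $(z_1,\zeta_1,\zeta_3,\psi)$ has density proportional to $e^{-W}$ on a real space of dimension $5n$. So $W\sim\mathrm{Gamma}(5n/2,1)$, independently of $(z_1,\zeta_1,\zeta_3,\psi)/\sqrt W$. The latter vector determines both $h(y_1)$ and $\Gamma/W$. Averaging over $W$ therefore replaces $e^\Gamma$ by $(1-\Gamma/W)^{-5n/2}=L$. □

### A.4. The parameters in Theorem 3.5.

Let $F(\lambda)=(1/\lambda-\sigma^2)^{1/2}$. Consider the ellipse with foci $1$ and $\kappa$ that passes through $\frac12$. Inside it, $F$ is analytic and $|F|\le\sqrt{5/2}$. Its Bernstein parameter $\rho$ satisfies

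$$\cosh\log\rho=\frac\kappa{\kappa-1}\ge e^{1/\kappa}\ge\cosh\sqrt{2/\kappa},$$

so that $\log\rho\ge\sqrt{2/\kappa}$.

Let $q$ be the Chebyshev expansion of $F$ on $[1,\kappa]$, truncated at degree $d$. By [17, Thm. 8.2], on this interval

$$
|F-q|\le\frac{2\sqrt{5/2}\;\rho^{-d}}{\rho-1}\le2.3\sqrt\kappa\,e^{-d\sqrt{2/\kappa}} .
$$

Since $1-\lambda(q^2+\sigma^2)=\lambda(F-q)(F+q)$ and $F\le1$ on $[1,\kappa]$, condition (3.5) holds with

$$\delta=7\kappa^{3/2}e^{-d\sqrt{2/\kappa}},$$

provided that this number is at most 1.

Now take

$$
s=\Big\lfloor\frac n{20\sqrt\kappa\log4\kappa}-\log n-2\Big\rfloor,\qquad d=\Big\lfloor\frac{n-2s-4}6\Big\rfloor\ge\frac{n-2s-9}6 .
$$

If $s<1$, then (3.7) follows from $k^*\le n$. Otherwise, the hypothesis of Theorem 3.5 follows from

$$
\log\big(1400\,n^2\kappa^{5/2}\big)+4s\log4\kappa+\frac{\sqrt2\,(2s+9)}{6\sqrt\kappa}\le\frac{\sqrt2\,n}{6\sqrt\kappa}.
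$$

This inequality also forces $d>0$ and $\delta\le1$. Because $\log4\kappa>1.386$, its left side is at most

$$(4.35s+1.45\log n+7)\log4\kappa\le0.22\,n/\sqrt\kappa,$$

while its right side exceeds $0.23\,n/\sqrt\kappa$. So it holds, and the budget $n-s+2$ satisfies (3.7). □

### A.5. Proof of Theorem 3.6.

Write $A=I+x_0C$, where $x_0=10^{-6}$ and $0\preceq C\preceq I$. Put $A_x=I+xC$ for complex $|x|\le1/16$, and let $d=\lceil n/2\rceil$.

For a function $F(x)$ analytic on this disk, let $F^{\le}$ be the value at $x_0$ of its Taylor polynomial of degree $d$ about $0$. Put $F^>=F(x_0)-F^{\le}$. Since $16x_0<12^{-4}$, Cauchy's estimates give

$$
|F^>|\le2\cdot12^{-2n-4}\max|F|. \tag{A.8}
$$

Write $p(u;x)=p_{A_x}(u)$, so that $p_A=p^{\le}+p^>$. Densities below are taken with respect to the uniform distribution on the sphere. Since $p(\cdot\,;x)$ integrates to 1 for all $x$, the function $p^>$ integrates to 0. Put $\theta=12^{-n}/2$.

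*The leading terms.* Let $q$ be the Taylor polynomial of degree $d$ of $(1/\lambda-1/2)^{1/2}$ about $\lambda=1$. Draw a uniform unit vector $v$, and put $m_x=q(A_x)v$. The whole function $x\mapsto m_x$ is determined by $d$ products.

Let $\chi\sim\chi_n$ and $\zeta\sim N(0,I)$. For real $x$ and given $v$, the direction of $\chi m_x+\zeta/\sqrt2$ has density

$$
\phi(u;x)=b_n\int_0^\infty\varrho^{n-1}\Big[(u-\varrho m_x)^T(u-\varrho m_x)+\varrho^2/2\Big]^{-n}d\varrho,
$$

where $b_n$ depends only on $n$. We use the same formula for complex $x$.

The Taylor coefficients of $\sqrt{(1-x)/(1+x)}$ have modulus at most 1. Hence $m_0=v/\sqrt2$ and $\|m_x-m_0\|\le1/20$. At $x=0$, the bracket lies between $(1-1/\sqrt2)(1+\varrho^2)$ and $(1+1/\sqrt2)(1+\varrho^2)$. On the disk it changes by at most $(1+\varrho^2)/8$. So its real part is at least $(1+\varrho^2)/6$, and its modulus is at most $2(1+\varrho^2)$.

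Since $\phi(\cdot\,;0)$ integrates to 1, it follows that

$$6^{-n}\le b_n\int_0^\infty\varrho^{n-1}(1+\varrho^2)^{-n}d\varrho\le2^n.$$

Therefore $\phi$ is analytic in $x$, $|\phi|\le12^n$ on the disk, and $\phi\ge12^{-n}$ for real $x$. By (A.8), $\phi^{\le}\ge\theta$. Moreover, $\phi^{\le}$ integrates to 1.

For real $x$, the average of $\phi$ over $v$ is the density of the direction of a Gaussian vector with covariance

$$q(A_x)^2+I/2=A_x^{-1}+O(x^{d+1}).$$

By (2.2), this average is $p(u;x)+O(x^{d+1})$. Hence $E\phi^{\le}=p^{\le}$.

*The remainder.* Let $v$ again be a uniform unit vector, and put

$$\hat p(u;x)=\hat d(A_x)\,(v^TA_xv)^{-n/2}\,(u^TA_xu)^{-n/2}.$$

If $n$ is odd, $\hat d$ is applied to $\operatorname{diag}(A_x,1)$. For given $u$, the whole function $x\mapsto\hat p(u;x)$ is determined by $d+2$ products.

By (2.2), $E(v^TA_xv)^{-n/2}=(\det A_x)^{-1/2}$ for real $x$. Lemma 2.3 then gives $E\hat p=p$, and so $E\hat p^>=p^>$. On the disk,

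$$|\hat p|\le(17/4)^{n+1}(16/15)^n\le5^{n+1}.$$

By (A.8), $|\hat p^>|\le\theta/2$.

*The sampler.* Choose between two branches before making any product.

1. With probability $1-\theta$, compute $\phi^{\le}$ and draw $u$ from the density $(\phi^{\le}-\theta)/(1-\theta)$.
2. With probability $\theta$, draw a uniform $u$ and compute $\hat p^>(u)$. Keep $u$ with probability $\frac12+\operatorname{Re}\hat p^>(u)/\theta$. Otherwise replace it by an independent uniform unit vector.

In the second branch, $u$ is kept with overall probability $\frac12$, so the result has density $1+p^>/\theta$. The mixture of the two branches therefore has density

$$(p^{\le}-\theta)+(\theta+p^>)=p_A .$$

One more product completes the sample by (2.3). No run makes more than $d+3$ products. □

## REFERENCES

[1] M. Adler, P. J. Forrester, T. Nagao, and P. van Moerbeke, *Classical skew orthogonal polynomials and random matrices*, J. Stat. Phys., 99 (2000), pp. 141–170.

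[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of the 33rd Conference on Learning Theory, 2020.

[3] N. G. de Bruijn, *On some multiple integrals involving determinants*, J. Indian Math. Soc., 19 (1955), pp. 133–151.

[4] S. Caracciolo, A. D. Sokal, and A. Sportiello, *Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians*, Adv. in Appl. Math., 50 (2013), pp. 474–594.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024); arXiv:2304.02599.

[6] E. Chow and Y. Saad, *Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions*, SIAM J. Sci. Comput., 36 (2014), pp. A588–A608.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

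[8] E. Dogariu, *Sharp lower bounds for parallel log-concave sampling*, arXiv:2611.15849, 2026.

[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[10] C. Fox and A. Parker, *Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials*, Bernoulli, 23 (2017), pp. 3711–3743.

[11] P. E. Jacob and A. H. Thiery, *On nonnegative unbiased estimators*, Ann. Statist., 43 (2015), pp. 769–784.

[12] Q. Luo and F. Schäfer, *Optimal Krylov on average*, arXiv:2504.03914, 2025.

[13] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, and D. Simpson, *On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods*, Statist. Sci., 30 (2015), pp. 443–467.

[14] A. Parker and C. Fox, *Sampling Gaussian distributions in Krylov spaces with conjugate gradients*, SIAM J. Sci. Comput., 34 (2012), pp. B312–B334.

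[15] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, and J. P. Cunningham, *Bias-free scalable Gaussian processes via randomized truncations*, in Proceedings of the 38th International Conference on Machine Learning, 2021, pp. 8609–8619.

[16] M. K. Schneider and A. S. Willsky, *A Krylov subspace method for covariance approximation and simulation of random processes and fields*, Multidimens. Syst. Signal Process., 14 (2003), pp. 295–318.

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.

[18] D. V. Widder, *The Laplace Transform*, Princeton University Press, Princeton, NJ, 1941.

[19] H. Zhou and T. Suzuki, *On complexity of Gaussian sampling*, arXiv:2610.20492, 2026.
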